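\documentclass[12pt,reqno]{amsart}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\one}[1]{\mathbf{1}\{#1\}}

\begin{document}
\raggedbottom
\title[Latency Rents and Optimal Closing Rules]{Latency Rents and Optimal Closing Rules in the Block-Auction Revision Game}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Builders in MEV-Boost revise their bids many times per slot, at different speeds, while the value of the block moves with off-chain prices. Pai and Resnick (2023) solved the case of one revision by one fast bidder, showed that a guaranteed last look destroys all revenue, and left the game with repeated revisions open.

We solve that game when the common value and the revision opportunities are public, bids are binding, there is no minimum increment, and any round may be the last. First, it has an equilibrium in which fast and slow bidders follow the same index. Equilibrium prices and payoffs are unique if the number of rounds is bounded. Second, for Poisson opportunities and an exponential L\'evy value, we find the supremum of this equilibrium's revenue over all finite-mean closing times that are independent of both. The supremum is an explicit function of call option prices, is approached by a long exponential candle, and stays bounded away from zero however fast the fast bidders become. With many slow bidders, a candle earns at least nearly its index revenue in every Nash equilibrium. For geometric Brownian values, unraveling returns in the high-speed limit under a fixed deadline. With one fast bidder and Markov play, it also returns under every such closing rule if bids can be cancelled.
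\end{abstract}
\maketitle

\section{Introduction}

The right to build an Ethereum block is usually sold in an open auction. Builders watch the top bid and send new bids as often as their systems allow, until the proposer calls for the block at a moment they cannot predict exactly. Much of the block's value comes from arbitrage against centralized exchanges, so the prize changes while the auction runs.

A slow builder in this auction resembles someone who leaves a signed offer for a house and then goes on holiday. If good news about the neighborhood arrives, a rival who stayed in town offers one dollar more. If bad news arrives, the rival lets the offer stand. \citet{PR} showed that this winner's curse drives all bids to zero when the fast bidder is sure to move last. They also solved a ``candlestick'' model, in which the fast bidder gets one revision with some probability. They left open the game in which everyone revises repeatedly and slow bidders simply do so less often.

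That game is where the practical questions arise. Does a sufficiently fast builder take the whole value of the block? Do several fast builders compete their rents away? How should the proposer end the auction, and should builders be allowed to cancel bids? We answer these questions for a public common value, public revision opportunities and no minimum bid increment.

Our first result solves the game with binding bids. It allows any number of bidders and any pattern of opportunities and value movements, subject to integrability and to each round possibly being the last. One might expect a faster bidder to be willing to bid more, since it suffers less from the curse. But it also has more to gain by waiting, and the two effects cancel exactly. All bidders follow one index. The resulting prices and payoffs are the only ones possible in a subgame perfect equilibrium when the number of rounds is bounded, and they are the limit of these otherwise.

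Our second and main result finds the best way to close the auction, given this equilibrium. Let the value $v_t$ be an exponential L\'evy martingale with $v_0=1$. Suppose that all bidders can revise together at Poisson rate $\mu$, and that individual bidders get further opportunities at total rate $\Lambda$. Over all finite-mean closing times independent of the value and the opportunities, the supremum of revenue is
\begin{equation}\label{eq:main}
\exp\left(-\int_0^\infty e^{-\mu t}\,\frac{1-e^{-\Lambda t}}{t}\;\E(v_t-1)^+\,dt\right).
\end{equation}
An exponential closing time with rate $r$ earns at least a fraction $\mu/(\mu+r)$ of this, so the proposer needs to know neither the value process nor the fast bidders' speeds. For geometric Brownian motion with volatility $\sigma$, \eqref{eq:main} is at least $1-\sigma/\sqrt{2\mu}$ for every $\Lambda$. The bidders divide their rent in proportion to their individual rates. As the number of slow bidders grows, the candle's revenue becomes a lower bound across all Nash equilibria.

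Both the random close and the binding bids matter. For geometric Brownian values, revenue tends to zero as $\Lambda\to\infty$ under a fixed deadline. With one fast bidder and cancellable bids, it tends to zero uniformly over these closing rules and over Markov equilibria.\footnote{\citet{Oz} document the use of cancellations by integrated builders, \citet{NT} argue against allowing them, and \citet{Wu} simulate MEV-Boost with a fixed menu of bidding strategies.}

Since Pai and Resnick's paper, \citet{MPR} and \citet{MPRS} have computed common-value latency rents when each bidder makes one sealed bid. \citet{MPS} and \citet{Liu} study last looks with fixed private values. Random closing has been analyzed as a remedy for sniping and front-running by \citet{Fu} and \citet{HS}, and Poisson bidding opportunities by \citet{ABI}, in models where the prize does not move during the auction. The closest precedent for our index is \citet{HoS}, where a bidder with a changing private value bids its expected value conditional on not bidding again. We take the timing from the revision games of \citet{KK}.

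\section{Repeated Revisions}\label{sec:general}

There are $n\ge2$ risk-neutral bidders and one block, which is worth $V\geq0$ to whoever wins it. Exogenous information is public and is described by a filtration $(\mathcal F_k)_{k\ge1}$. Bidding takes place in rounds $k=1,\dots,K$, where $K$ is random and finite and $\{K\ge k\}\in\mathcal F_k$. The rules are as follows:
\begin{enumerate}
\item In round $k$, a nonempty $\mathcal F_k$-measurable set $S_k$ of bidders can move. The round is \emph{solo} if $|S_k|=1$ and \emph{contested} otherwise.
\item The movers see all earlier bids. They simultaneously pass or submit nonnegative bids, which cannot be withdrawn.
\item The \emph{standing bid} is the highest bid so far ($0$ if there is none), and its author is the \emph{leader}. Ties go to the more recent bid, and are broken uniformly within a round.
\item After round $K$ the leader, if any, gets the block and pays the standing bid.
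\end{enumerate}
We write $\E_k$ and $\Prob_k$ for conditioning on $\mathcal F_k$, using fixed regular conditional distributions. Statements about round $k$ are made on $\{K\ge k\}$, and an empty maximum is $0$. We assume that
\[
\E[KV]<\infty\qquad\text{and}\qquad \Prob_k(K=k)>0\ \text{ for all }k.
\]

In the application, $V$ is the profit from the top-of-block arbitrage, and the bidders are the firms that bear its price risk. A contested round is an occasion on which several of them are ready to bid. A solo round is one that only a single bidder is quick enough to use. Speed therefore means moving more often. The tie rule, as in \citet{PR}, stands for outbidding by a negligible amount. A bid below the standing bid has no effect, and we treat it as a pass.

We begin with the worst-case value of holding the lead. The index below is of the type introduced by \citet{Gi}, and part (iv) is a version of the representation of \citet{BEK}. We include a proof for our setting.

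\begin{lemma}\label{lem:index}
There are $\mathcal F_k$-measurable functions $D_k:[0,\infty)\to\mathbb R$ with the following properties.
\begin{enumerate}
\item[(i)] $D_k(b)=\E_k\big[(V-b)\one{K=k}+\min\{D_{k+1}(b),0\}\one{K>k}\big]$.
\item[(ii)] $-b\le D_k(b)\le \E_kV-b$, and for $b<b'$,
\[
\Prob_k(K=k)(b'-b)\le D_k(b)-D_k(b')\le b'-b.
\]
Hence $D_k$ has a unique root $B_k\in[0,\E_kV]$, which we call the \emph{index}.
\item[(iii)] For every stopping time $\tau>k$, possibly infinite,
\[
D_k(b)\le\E_k[(V-b)\one{K<\tau}].
\]
Equality holds when $\tau$ is the first round $j>k$ with $B_j>b$.
\item[(iv)] $\E_kV=\E_k\big[\max_{k\le j\le K}B_j\big]$.
\end{enumerate}
\end{lemma}

\begin{proof}
For $H\ge k$, let $D_k^H(b)$ be the minimum of $\E_k[(V-b)\one{K<\tau}]$ over stopping times with values in $\{k+1,\dots,H,\infty\}$. Then $D^H_H(b)=\E_HV-b$, and backward induction gives (i) for $k<H$. Each expression being minimized satisfies the lower bound and the slope bounds in (ii), and $\tau=\infty$ gives the upper bound. So $D_k^H$ satisfies (ii). Call its root $B_k^H$. Since $\min\{D^H_{k+1}(b),0\}=D^H_{k+1}(\max\{b,B^H_{k+1}\})$, backward induction also gives
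\begin{equation}\label{eq:rep}
D_k^H(b)=\E_k\Big[V-\max\Big\{b,\max_{k<j\le K\wedge H}B_j^H\Big\}\Big].
\end{equation}

The functions $D^H_k$ decrease in $H$. Their limit $D_k$ satisfies (ii), and it satisfies (i) by dominated convergence. The slope bound gives $B_k^H\to B_k$. All indices are at most $\sum_{j\le K}\E_jV$, whose mean is $\E[KV]$. We may therefore pass to the limit in \eqref{eq:rep}, and setting $b=B_k$ gives (iv).

For the inequality in (iii), replace $\tau$ by $\infty$ on $\{\tau>H\}$ and let $H\to\infty$. For the particular $\tau$ in (iii), iterating (i) gives
\[
D_k(b)=\E_k\big[(V-b)\one{K<\tau,\,K<H}+D_H(b)\one{K\ge H,\,\tau>H}\big].
\]
By (ii), the last term contributes at most $\E_k[(b+V)\one{K\ge H}]$ in absolute value, which tends to $0$.
\end{proof}

The \emph{index strategy} is as follows. Facing a standing bid $b$ in round $k$, pass if $B_k\le b$. If $B_k>b$, bid $b$ in a solo round and $B_k$ in a contested round.

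\begin{theorem}\label{thm:eq}
It is a subgame perfect equilibrium for every bidder to use the index strategy. The standing bid after round $k$ is
\[
P_k=\max\{B_j: j\le k,\ j\text{ contested}\}.
\]
Revenue is $\E P_K$, and bidder $i$ earns
\begin{equation}\label{eq:payoff}
\E\sum_{k\le K:\,S_k=\{i\}}D_k(P_{k-1})^+ .
\end{equation}
If $K$ is bounded, every subgame perfect equilibrium, pure or mixed, has these expected payoffs and almost surely these standing bids. In general, this revenue and these payoffs are the limits of those in the games with $K\wedge H$ rounds as $H\to\infty$.
\end{theorem}

\begin{proof}
Suppose the standing bid after round $k$ is $b$. For $j>k$, let $b_j$ be the maximum of $b$ and the indices of the contested rounds strictly between $k$ and $j$. Define
\[
N_{i,k}(b)=\E_k\sum_{k<j\le K:\,S_j=\{i\}}D_j(b_j)^+ .
\]
This function is nonnegative and nonincreasing. It is continuous by dominated convergence. We will show that $i$'s continuation payoff after round $k$, when the leader is $\ell$, is
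\begin{equation}\label{eq:U}
U_{i,k}(b,\ell)=N_{i,k}(b)+\one{\ell=i}D_k(b).
\end{equation}

\emph{Step 1: one round.} Consider round $k$ as a one-shot game that starts from $(b,\ell)$ and has payoffs \eqref{eq:U} at the resulting state. Drop the subscript $k$.

The index actions form an equilibrium of this game. If $B\le b$, a bid $x\ge b$ yields $N_i(x)+D(x)\le N_i(b)+D(b)$, which is no better than passing because $D(b)\le0$. If $B>b$ and the round is solo, leading at $b$ is the mover's unique best outcome. If $B>b$ and a rival bids $B$, then a bid above $B$ yields less than $N_i(B)$, and every other action yields exactly $N_i(B)$.

Now take any equilibrium of the one-shot game. A bid $x>\max\{b,B\}$ has the same payoff as a pass when it does not take the lead. When it does take the lead it is strictly worse, because it weakly raises the price and $D(x)<\min\{0,D(b)\}$. So the new standing bid $p$ is almost surely at most $\max\{b,B\}$. If $B<b$, a non-leader strictly prefers passing to bidding $b$, so the state does not change. If $B=b$, the identity of the leader does not affect payoffs.

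There remains a contested round with $B>b$. Suppose that the essential infimum $m$ of $p$ is below $B$. Take $x\in(m,B)$ that is not an atom of any mover's strategy. The event $\{p<x\}$ has positive probability, and some mover $i$ leads with conditional probability at most $1/2$ on it. Let $i$ bid $x$ whenever it would have passed or bid less than $x$. Outside the event this changes nothing. On the event, its conditional payoff goes from at most $N_i(m)+D(m)/2$ to $N_i(x)+D(x)$. Since $D(m)>0$, this is a strict gain for $x$ near $m$. Hence $p=B$ almost surely.

In every equilibrium of the one-shot game, then, $p=b$ in a solo round and $p=\max\{b,B_k\}$ in a contested one, and $i$ earns
\begin{equation}\label{eq:W}
N_{i,k}(p)+\one{S_k=\{i\}}D_k(b)^+ +\one{\ell=i}\min\{D_k(b),0\}.
\end{equation}

\emph{Step 2: induction.} After round $k-1$, bidder $i$ receives $\one{\ell=i}(V-b)$ if $K=k-1$ and \eqref{eq:W} otherwise. Apply $\E_{k-1}$. The first two terms of \eqref{eq:W} give $N_{i,k-1}(b)$, and the remaining terms give $\one{\ell=i}D_{k-1}(b)$ by Lemma \ref{lem:index}(i). We recover \eqref{eq:U} for $k-1$. If $K\le H$, then \eqref{eq:U} is correct for $k=H$. Backward induction therefore proves the theorem for bounded $K$, and \eqref{eq:payoff} is the expectation of \eqref{eq:W} for $k=1$.

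\emph{Step 3: unbounded $K$.} Start from any history, and let $i$ use any strategy against the index strategies. Let $u_i$ be its realized payoff. Let $Z_k=u_i$ if $K<k$, and otherwise let $Z_k$ be \eqref{eq:U} at the state after round $k$. By Steps 1 and 2, the expectation of $Z_k$ never exceeds the claimed continuation payoff. It equals that payoff if $i$ uses the index strategy.

Put $B^*=\max_{j\le K}B_j$, which is integrable. On $\{K\ge k\}$ we have $Z_k\ge0$ unless $i$ leads, and $Z_k\geq-b$ if it leads at $b$. In the latter case $u_i\le V+B^*-b$: this is clear if $b<B^*$, and if $b\ge B^*$ no rival bids again. Thus
\[
u_i\le Z_k+(V+B^*)\one{K\ge k}.
\]
Letting $k\to\infty$ shows that no strategy earns more than the claimed payoff. The index strategy earns exactly that payoff by dominated convergence, since it never raises the standing bid above $B^*$. The last claim also follows by dominated convergence, because $B^H_k\to B_k$ and the $1$-Lipschitz functions $D_k^H$ converge to $D_k$.
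\end{proof}

We call this the \emph{index equilibrium}. Speed enters \eqref{eq:U} only through $N_{i,k}$, which a bidder receives whether or not it leads. The gain from leading is the same for everyone. Prices follow a running maximum, much as wages do under one-sided commitment in \citet{HH}.

For example, take one contested round at value $v_0$, followed with probability $p<1$ by one solo round at value $v_\Delta$. Then $D_1(b)=(1-p)(v_0-b)-p\,\E(b-v_\Delta)^+$, and $D_1(B_1)=0$ is the candlestick equation of \citet{PR}.

\section{Poisson Clocks}\label{sec:poisson}

We now place the rounds in continuous time:
\begin{enumerate}
\item The value is $v_t=e^{X_t}$, where $X$ is a L\'evy process with $\E v_t=1$. Geometric Brownian motion is the case $X_t=\sigma W_t-\sigma^2t/2$ with $\sigma>0$.
\item Contested rounds, in which everyone moves, arrive at Poisson rate $\mu>0$. Bidder $i$ has solo rounds at rate $\lambda_i\ge0$. We write $\Lambda=\sum_i\lambda_i>0$ and $L=\mu+\Lambda$.
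\item The auction closes at a time $T>0$ with $\E T<\infty$, and $V=v_T$. The value, the clocks and $T$ are independent.
\end{enumerate}
A \emph{closing rule} is a distribution for $T$. Bidders know the rule but not the draw. A \emph{candle} with rate $r$ is the exponential rule with that rate. A bidder is \emph{slow} if $\lambda_i=0$. Independence means that the proposer can neither track the value nor time the close to coincide with a contested round.\footnote{A proposer who could close immediately after a contested round would face no latency problem.}

The assumptions of Section \ref{sec:general} hold. The future of $v$ scales with its current level, so the index in a round at time $t$ is $\beta(t)v_t$ for a deterministic measurable function $\beta\le1$. It is positive, because Lemma \ref{lem:index} gives $D_k(0)=\E_k[V\one{K=k}]>0$. So the block is sold whenever $K\ge1$, and total surplus is $\Prob(K\ge1)$.

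Write $R$ for revenue in the index equilibrium. The identity of a solo mover is independent of the summands in \eqref{eq:payoff}. Under any closing rule, bidder $i$ therefore earns
\[
\frac{\lambda_i}{\Lambda}\big(\Prob(K\ge1)-R\big).
\]

\subsection{Closed forms}
Let $C(t)=\E(v_t-1)^+$ be the price of an at-the-money call. For $a>0$ define
\[
\kappa(a)=\exp\left(-\int_0^\infty e^{-at}\,\frac{1-e^{-\Lambda t}}{t}\,C(t)\,dt\right).
\]

\begin{proposition}\label{prop:candle}
Consider the index equilibrium under a candle with rate $r$, and put $\rho=\mu+r$. Then $R=(\mu/\rho)\kappa(\rho)$. The winning bid is placed in a contested round with probability $(\mu/\rho)\eta$, where
\[
\eta=\exp\left(-\int_0^\infty e^{-\rho t}\,\frac{1-e^{-\Lambda t}}{t}\,\Prob(X_t>0)\,dt\right).
\]
For geometric Brownian motion, with $\theta(a)=\frac12+\sqrt{\frac14+\frac{2a}{\sigma^2}}$,
\begin{equation}\label{eq:gbm}
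\kappa(a)=\frac{1-1/\theta(a)}{1-1/\theta(a+\Lambda)},\qquad \eta=\frac{\theta(\rho)}{\theta(\rho+\Lambda)}.
\end{equation}
\end{proposition}

\begin{proof}
We use the identity of \citet{Sp} in the following form. Let $(\xi_j)$ be a random walk from $0$, and let $J$ be independent of it with $\Prob(J=j)=(1-p)p^j$ for $j\geq0$. Then $\max_{0\le j\le J}\xi_j$ is compound Poisson with L\'evy measure $\sum_{j\ge1}(p^j/j)\Prob(\xi_j\in dx)$ on $(0,\infty)$.

Let $\bar X_a$ be the maximum of $X$ over time $0$ and the points of a rate-$a$ Poisson process before $T$. Here $p=a/(a+r)$, and $\xi_j$ is $X$ at an independent gamma time with shape $j$ and rate $a+r$. Summing the gamma densities, the L\'evy measure of $\bar X_a$ is
\[
\int_0^\infty e^{-rt}\,\frac{1-e^{-at}}{t}\,\Prob(X_t\in dx)\,dt,\qquad x>0.
\]
Writing $m(a)=\E e^{\bar X_a}$ and $z(a)=\Prob(\bar X_a=0)$, we obtain
\begin{align*}
\log m(a)&=\int_0^\infty e^{-rt}\,\frac{1-e^{-at}}{t}\,C(t)\,dt,\\
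-\log z(a)&=\int_0^\infty e^{-rt}\,\frac{1-e^{-at}}{t}\,\Prob(X_t>0)\,dt.
\end{align*}

The candle is memoryless, so $\beta$ is constant, and Lemma \ref{lem:index}(iv) gives $\beta=1/m(L)$. A contested round occurs with probability $\mu/\rho$. Restarting at the first one gives $R=(\mu/\rho)\beta m(\mu)=(\mu/\rho)\kappa(\rho)$.

Let $c$ be the expected number of contested rounds that raise the standing bid. Such a round supplies the winning bid exactly when no later round has a higher value. The probability we want is thus $c\,z(L)$. If there is any contested round, exactly one of these rounds is followed by no \emph{contested} round with a higher value. Hence $c\,z(\mu)=\mu/\rho$, and $z(L)/z(\mu)=\eta$.

In the Brownian case, the first passage time of $X$ to $x>0$ has Laplace transform $e^{-\theta(a)x}$. Its density at $t$ is $x/t$ times the density of $X_t$ at $x$. Therefore $\int_0^\infty e^{-at}\Prob(X_t\in dx)\,dt/t=e^{-\theta(a)x}dx/x$. Now \eqref{eq:gbm} follows from $\int_0^\infty(e^{-ux}-e^{-wx})\,dx/x=\log(w/u)$.
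\end{proof}

Revenue depends on individual speeds only through $\Lambda$, and is nonincreasing in it. For a fixed $\mu$, an additional fast bidder does not help the proposer: as in \citet{BCS}, speed competition does not remove the rent. In the Brownian case $\eta$ falls like $\Lambda^{-1/2}$, so slow bidders eventually win almost no blocks. They still support the price, as we show next.

\subsection{The optimal closing rule}
Under other closing rules $\beta$ varies with time, and we have no formula for it. We can nevertheless optimize over all of them.

\begin{theorem}\label{thm:opt}
Under every closing rule, revenue in the index equilibrium satisfies
\[
R\le\kappa(\mu)\,\Prob(K\ge1)<\kappa(\mu).
\]
A candle with rate $r$ earns at least $\frac{\mu}{\mu+r}\kappa(\mu)$. The supremum of $R$ over closing rules is therefore $\kappa(\mu)$. Moreover, for every $\Lambda$,
\[
\kappa(\mu)\ge\exp\left(-\int_0^\infty e^{-\mu t}\,\frac{C(t)}{t}\,dt\right)>0,
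\]
and for geometric Brownian motion $\kappa(\mu)\ge1-\sigma/\sqrt{2\mu}$.
\end{theorem}

Revenue is the expected maximum of the index over contested rounds. By Lemma \ref{lem:index}(iv), total surplus is its expected maximum over all rounds. So we need to know how much the maximum must grow when we sample more often, whatever the function $\beta$ may be.

\begin{lemma}\label{lem:swap}
Let $g:[0,\infty)\to[0,1]$ be measurable with bounded support. Let $\Phi(a)$ be the expected maximum of $g(t)v_t$ over the points of a rate-$a$ Poisson process independent of $v$. Then
\begin{equation}\label{eq:diff}
\Phi'(a)\ge\Phi(a)\int_0^\infty e^{-at}C(t)\,dt .
\end{equation}
Consequently $\Phi(\mu)\le\kappa(\mu)\Phi(\mu+\Lambda)$.
\end{lemma}

\begin{proof}
Let $t_1<t_2<\cdots$ be the Poisson points, and let $t_0=0$. Put
\[
M=\max_{j\ge1}g(t_j)v_{t_j},\qquad M^{(k)}=\max_{j\ge1,\ j\ne k}g(t_j)v_{t_j}.
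\]
Say $g$ vanishes outside $[0,h]$. Let $f_j\le j$ be the expected maximum given $j$ points in $[0,h]$, and let $w_j=e^{-ah}(ah)^j/j!$. Differentiating $\Phi(a)=\sum_jw_jf_j$ term by term gives
\begin{equation}\label{eq:russo}
a\Phi'(a)=\sum_{j\ge1}w_j\,j\,(f_j-f_{j-1})=\sum_{k\ge1}\E\big[M-M^{(k)}\big].
\end{equation}

Shifting $g$ to the right by $s$ leaves $\Phi$ unchanged, since $v_s$ has mean one and is independent of later returns. So we may assume that $g$ vanishes on $[0,s)$, with $s$ as large as we like.

Let $Y_k=v_{t_k}/v_{t_{k-1}}$ and $I_k=\one{Y_k>1}$. The pairs $(t_k-t_{k-1},Y_k)$ are independent and identically distributed. Exchange pairs $k$ and $k+1$. This preserves their joint law and swaps $I_k$ with $I_{k+1}$. It leaves $(t_j,v_{t_j})$ unchanged for every $j\ne k$, and so it leaves $M^{(k)}$ unchanged. Therefore $\E[M^{(k)}(I_k-I_{k+1})]=0$, and
\[
\E[M(I_k-I_{k+1})]=\E\big[(M-M^{(k)})(I_k-I_{k+1})\big]\le\E\big[M-M^{(k)}\big].
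\]
Summing over $k\le N$ and using \eqref{eq:russo},
\[
\E[MI_1]-\E[MI_{N+1}]\le a\Phi'(a).
\]

The ratio $M/v_s$ is independent of everything up to time $s$ and has mean $\Phi(a)$. Hence
\[
\E[MI_1]\ge\Phi(a)\,\E[v_sI_1\one{t_1<s}]=\Phi(a)\,\E[Y_1I_1\one{t_1<s}].
\]
Once $t_N$ is past the support of $g$, $M$ is determined by the first $N$ pairs, which are independent of $I_{N+1}$. Since $M$ is integrable, $\E[MI_{N+1}]\to\Phi(a)\,\E I_1$. Letting $N\to\infty$ and then $s\to\infty$,
\[
a\Phi'(a)\ge\Phi(a)\,\E[(Y_1-1)I_1]=\Phi(a)\int_0^\infty ae^{-at}C(t)\,dt.
\]
This is \eqref{eq:diff}. Either $\Phi\equiv0$, or $\Phi$ is positive and we integrate $(\log\Phi)'$ from $\mu$ to $\mu+\Lambda$ to obtain the last claim.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:opt}]
Fix a closing rule, and with it the function $\beta$. Condition on $T$ and apply Lemma \ref{lem:swap} to $g(t)=\beta(t)\one{t<T}$. Contested rounds have rate $\mu$ and all rounds together have rate $\mu+\Lambda$. Averaging over $T$ and using Lemma \ref{lem:index}(iv),
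\[
R\le\kappa(\mu)\,\E\Big[\max_{k\le K}B_k\Big]=\kappa(\mu)\,\E[V\one{K\ge1}]=\kappa(\mu)\,\Prob(K\ge1).
\]
The bound for the candle follows from Proposition \ref{prop:candle}, since $\kappa$ is nondecreasing.

Dropping the factor $1-e^{-\Lambda t}$ gives the lower bound on $\kappa(\mu)$. The integral in that bound is finite because $C(t)=\E(1-v_t)^+\le\E\min\{1,|X_t|\}=O(\sqrt t)$ as $t\to0$. Indeed, a jump of size above one has probability $O(t)$, and the rest of $X_t$ has second moment $O(t)$. In the Brownian case, \eqref{eq:gbm} gives $\kappa(\mu)\ge1-1/\theta(\mu)\ge1-\sigma/\sqrt{2\mu}$.
\end{proof}

\subsection{Other equilibria}
A candle has no final round, so backward induction does not rule out collusive equilibria. Entry by slow bidders limits how much they can cost the proposer.

\begin{proposition}\label{prop:all}
Consider a candle with rate $r$. Let $q=r/(r+L)$ and suppose $nq\ge1$. Every Nash equilibrium has revenue at least
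\[
\frac{\mu}{\mu+r}\,\kappa(\mu+r)-\frac{\mu}{r}\cdot\frac{1+\log(nq)}{nq}.
\]
This remains true if bidders cannot see some or all of their rivals' bids and solo rounds.
\end{proposition}

\begin{proof}
Let $E_j$ be the event that there is a $j$th contested round. Let $y_j$ be the value in that round and $p_j$ the equilibrium standing bid just after it. With $\rho=\mu+r$, we have $\E[y_j;E_j]=\E[V;E_j]=(\mu/\rho)^j$.

Fix $\varepsilon\in(0,\beta)$ and put $x=(\beta-\varepsilon)y_j$. Consider the following deviation by bidder $i$. It follows the equilibrium until the $j$th contested round. If all of its own earlier bids are below $x$, it bids $x$ and never bids again. Otherwise it continues with the equilibrium.

If the bid $x$ does not take the lead, $i$ earns $0$. If it does, condition on all randomization devices. The round in which $i$ is displaced is then a stopping time. Each round is the last with probability $q$, so by Lemma \ref{lem:index}(ii) and (iii), $i$ earns at least $q\varepsilon y_j$ in conditional expectation. The bid is made and takes the lead whenever equilibrium play would have given $p_j<x$. The equilibrium profit that $i$ gives up is at most $\E[V;E_j,\ i\text{ wins}]$. No bidder gains from the deviation, so summing over $i$ gives
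\[
nq\varepsilon\,\E[y_j;\ E_j,\ p_j<(\beta-\varepsilon)y_j]\le(\mu/\rho)^j.
\]
Integrating over $\varepsilon$,
\[
\E[(\beta y_j-p_j)^+;E_j]\le\Big(\frac\mu\rho\Big)^j\int_0^1\min\Big\{1,\frac1{nq\varepsilon}\Big\}\,d\varepsilon=\Big(\frac\mu\rho\Big)^j\,\frac{1+\log(nq)}{nq}.
\]
The final price is at least $\max_j\beta y_j-\sum_j(\beta y_j-p_j)^+$. The first term has mean $R$, and $\sum_{j\ge1}(\mu/\rho)^j=\mu/r$.
\end{proof}

Hold $\mu$ and $\Lambda$ fixed and let slow bidders enter. Under a candle, the infimum of revenue over Nash equilibria converges to $R$. Under any closing rule, that infimum is below $\kappa(\mu)$ by Theorem \ref{thm:opt}. So \eqref{eq:main} is also the supremum of what a closing rule can guarantee across all equilibria in this limit.

\section{Deadlines and Cancellations}

Under a candle with binding bids, a fast bidder cannot wait for the last moment, and once it takes the lead it bears the risk that the value falls. We now remove each feature in turn. Throughout this section $v$ is a geometric Brownian motion, and $\sigma$ and $\mu$ are fixed.

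\subsection{A fixed deadline}
\begin{proposition}\label{prop:deadline}
If $T$ is a fixed constant, revenue in the index equilibrium tends to $0$ as $\Lambda\to\infty$.
\end{proposition}

\begin{proof}
Consider a round $k$ at time $t<T$, normalize $v_t=1$, and fix $b\in(0,1)$. Let $\tau$ be the first round in the window $[(t+T)/2,T]$ at which $v>b/2$. Let $\zeta$ be the time that $v$ spends above $b/2$ in this window. By Lemma \ref{lem:index}(iii),
\[
D_k(b)\le\E_k[(v_T-b)e^{-L\zeta}]\longrightarrow\E_k[(v_T-b)\one{\zeta=0}]\le-\frac b2\,\Prob_k(\zeta=0)<0.
\]
So $\beta(t)\to0$ for each $t<T$, and $R\le\mu\int_0^T\beta(t)\,dt\to0$.
\end{proof}

\subsection{Cancellable bids}
Suppose now that each mover replaces its own previous bid with any new bid or with none. The highest remaining bid wins, with the same tie rule. Only bidder 1 has solo rounds, so $\lambda_1=\Lambda$. All bids are replaced in a contested round, which makes earlier bids irrelevant to payoffs. We call a subgame perfect equilibrium \emph{Markov} if play from each contested round onward does not depend on the bids made before it.

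\begin{proposition}\label{prop:cancel}
With cancellable bids and one fast bidder, a Markov equilibrium exists under every closing rule. Moreover:
\begin{enumerate}
\item[(i)] The supremum of revenue over all closing rules and Markov equilibria tends to $0$ as $\Lambda\to\infty$.
\item[(ii)] Under any candle and for any $\Lambda>0$, every Markov equilibrium earns strictly less than the index equilibrium with binding bids.
\end{enumerate}
\end{proposition}

\begin{proof}
Consider a contested round at time $t$ and normalize $v_t=1$. Conditional on reaching it, let $A(t)>0$ be the probability that it is the last round. Let $\mathcal E$ be the event that it is followed by at least one solo round and by no contested round. Define
\[
Q_t(b)=\E[(b-v_{\rm last})^+;\,\mathcal E],
\]
where $v_{\rm last}$ is the value in the last round. This function is continuous and nondecreasing, with $Q_t(0)=0<Q_t(1)$. So there is a unique $\gamma(t)\in(0,1)$ with
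\begin{equation}\label{eq:gamma}
A(t)(1-\gamma(t))=Q_t(\gamma(t)).
\end{equation}

In a Markov equilibrium, these bids and the solo bids that follow matter only if the auction closes before the next contested round. A bid by bidder 1 matters only if its round is the last, which has positive probability. In a solo round it therefore matches the top slow bid $b$ when $v>b$, and gives up the lead when $v<b$. If there is no slow bid, it bids $0$.

The holder of the top slow bid thus earns at most $A(t)(1-b)^+-Q_t(b)$, which is negative for $b>\gamma(t)$. Other slow bids earn nothing. Almost surely, then, no slow bid exceeds $\gamma(t)$. Neither does any bid by bidder 1, since such a bid could be lowered and still win. If $t^*$ is the time of the last contested round, revenue is at most $\E[\gamma(t^*)v_{t^*}]=\E\gamma(t^*)$. Here $\gamma(t^*)=0$ if there is no contested round.

For existence, let bidder 1 act as above in solo rounds. In the contested round, let bidders 1 and 2 draw their bids from $[0,\gamma(t)]$ with distribution functions
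\[
F_1(b)=\frac{Q_t(b)}{A(t)(1-b)},\qquad F_2(b)=\frac{1-\gamma(t)}{1-b},
\]
and let the others abstain. Bidder 1's bid earns $A(t)(1-\gamma(t))$ anywhere in $(0,\gamma(t)]$, and no more elsewhere. A top slow bid earns $A(t)(1-b)F_1(b)-Q_t(b)=0$ on $[0,\gamma(t)]$, and less above it. So no one gains by deviating.

(i) Let $\Delta$ be the time from $t^*$ to the last round. Let $\pi(b,\delta)=\E(b-v_\delta)^+$, which is positive for $b,\delta>0$ and nondecreasing in both arguments. Summing \eqref{eq:gamma} over contested rounds and taking expectations gives
\[
\E[\pi(\gamma(t^*),\Delta);\,\Delta>0]\le\Prob(\text{the last round is contested})\le\mu/L.
\]
Reading the clocks backward from $T$ shows that $\Prob(t^*\text{ exists},\,\Delta\le\delta)\le\mu/L+\mu\delta$. For all $\varepsilon,\delta>0$, therefore,
\[
\E\gamma(t^*)\le\varepsilon+\mu\delta+\frac\mu L\Big(1+\frac1{\pi(\varepsilon,\delta)}\Big).
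\]
This bound does not depend on the closing rule. Let $\Lambda\to\infty$ and then $\varepsilon,\delta\to0$.

(ii) Under a candle, with $\rho=\mu+r$, we have $A(t)=r/(\rho+\Lambda)$ and $\Prob(\mathcal E)=(r/\rho)\Lambda/(\rho+\Lambda)$. Given $\mathcal E$, the time $\Delta$ is a geometric sum of exponential times, and is exponential with rate $\rho$. So $\gamma$ is constant, revenue is at most $(\mu/\rho)\gamma$, and $\gamma$ is the root of the strictly decreasing function
\begin{equation}\label{eq:psi}
\psi(b)=\frac{\rho}{\rho+\Lambda}(1-b)-\frac{\Lambda}{\rho+\Lambda}\,\E(b-v_\Delta)^+ .
\end{equation}

Consider an auxiliary auction with binding bids, rounds at total rate $\Lambda$, and a candle with rate $\rho$. The calculation of $\beta$ in the proof of Proposition \ref{prop:candle} shows that its index is $\kappa(\rho)v_t$. Starting from a round with value $1$, the equality case of Lemma \ref{lem:index}(iii) gives
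\[
0=\E[v_{\rm last}-\kappa(\rho);\ \text{no later round has }v>1]>\psi(\kappa(\rho)).
\]
For the inequality, note that the event of no later round contributes the first term of \eqref{eq:psi}. On its complement, $\psi$ counts every loss and no gain. The inequality is strict because, with positive probability, one round has $v>1$ and the last has $v<\kappa(\rho)$. Hence $\gamma<\kappa(\rho)$, and Proposition \ref{prop:candle} completes the proof.
\end{proof}

The equation $\psi(\gamma)=0$ is the candlestick equation of \citet{PR}, with $p=\Lambda/(\rho+\Lambda)$ and a random delay. Their one-revision model thus gives the ceiling on bids in the repeated auction with cancellations. Its unraveling as $p\to1$ does not carry over to a candle with binding bids.

\section{Conclusion}
How much a fast builder can extract from an open auction depends on the auction's rules. In the Poisson model with binding bids, a long exponential candle approaches the highest index-equilibrium revenue of any independent closing rule, and that revenue survives arbitrarily large speed advantages. With Brownian values, a fixed deadline removes this protection, and so does a right to cancel against a single fast bidder under Markov play. Even under the candle, slow bidders' market share in the Brownian case vanishes as their rivals speed up.

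The model gives all movers the same current information and attaches no cost to a late close. It also leaves out private order flow and closing rules that react to bids or prices. We leave these to future work.

\end{document}
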